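# Minimax pooling of a common edge across unbalanced and heterogeneous Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K$ sources of different sizes sample from sparse $p$-dimensional Gaussian graphical models which share one edge weight and are otherwise unrelated. We determine the minimax rate for this weight, up to a logarithmic factor in general and up to constants outside narrow transition ranges. A source with $m<p$ observations, whose bias must be corrected to order $\ell$, is worth $m(m/p)^{\ell-1}$ observations. As sources are added, the risk therefore descends a staircase whose plateaus no estimator can avoid. The rate is attained with one number per source, while the lower bounds allow access to all the data. The full staircase is obtained for bounded degree and for unknown blocks of growing size. For growing degree $d$, we give necessary and sufficient conditions for consistency, root-$n$ estimation and efficient inference, where $n$ is the total sample size. For balanced high-dimensional sources, efficiency is possible exactly when $K=o(\sqrt n/(d\log p))$.

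**Keywords:** Gaussian graphical models, Unbalanced distributed setting, Meta-analysis, Incidental parameters, Higher-order de-biasing, Minimax rate.

## 1 Introduction

An entry of the precision matrix measures the dependence between two variables given all the others. When data are held by several sources, a common way to estimate it is to de-bias a sparse estimator at each source, as in Janková and van de Geer [2015], and then combine the results.

Nezakati and Pircalabelu [2023] developed this approach for sources of unequal sizes. They weight each source by its size divided by its own estimated variance. They prove asymptotic normality for at most $K=\mathcal O(n^{1/3}/(d\log p))$ machines. Restrictions on $K$ also appear for regression in Lee et al. [2017] and Battey et al. [2018]. This leaves two questions: how much can a small source contribute, and is a restriction on $K$ necessary?

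If all sources have the same distribution, the pooled sample covariance is sufficient, and any restriction on $K$ comes from the way information is exchanged. Source-specific variance weights, however, belong to meta-analysis (see Liu et al. [2015]), where the studies share a parameter of interest and have their own nuisance parameters. We answer both questions in that setting, letting every source have its own graph. The answer also determines the best accuracy of averaging in the balanced homogeneous model.

Our model is a high-dimensional version of the problem of Neyman and Scott [1948]. With nuisance parameters of fixed dimension, bias correction relaxes the restriction on $K$ at no first-order cost in variance; see Hahn and Newey [2004] and Dhaene and Jochmans [2015]. Related aggregation methods for heterogeneous sources are studied by Duan et al. [2022], Gu and Chen [2022] and Guerre and Wang [2026]. For one sparse graphical model, Ren et al. [2015] found the minimax rate $n^{-1/2}+d\log p/n$. Derumigny and Schmidt-Hieber [2023] gave general lower bounds on the trade-off between bias and variance. We know of no earlier minimax rate for a growing number of sparse models with a common entry.

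In high dimensions, each further order of bias correction turns out to cost a factor $p/m$ in variance, where $m$ is the local sample size. For $K$ sources of size $m$, with $\nu=d\log p<m\le p$, the resulting rate begins as follows.

| Number of sources | Rate |
|---|---|
| $K\le m/\nu^2$ | $(Km)^{-1/2}$ |
| $m/\nu^2\le K\le p/\nu^2$ | $\nu/m$ |
| $p/\nu^2\le K\le mp/\nu^3$ | $\{p/(Km^2)\}^{1/2}$ |
| $mp/\nu^3\le K\le p^2/\nu^3$ | $(\nu/m)^{3/2}$ |

Theorem 1 gives the later steps and covers unequal sizes. Its upper bound uses a sample-split Neumann series. This is an instance of the higher-order corrections of Robins et al. [2008]; see also Kong and Valiant [2018] and Koltchinskii and Li [2023].

The main work is the lower bound. Ren et al. [2015] hide weak common neighbours of the two variables. We hide a path of $\ell$ weak links and encode the edge in the product of their signs, so that only the whole path carries information about it.

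Section 2 sets up the model, and Section 3 constructs the local estimators. Section 4 combines them and proves the minimax bounds. Section 5 derives exact conditions on the number and sizes of the machines, and Section 6 states what remains open.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_a$ for the coordinate vectors. Fix $\Lambda>1$, $\epsilon\in(0,1/2)$ and an integer $L\ge2$. The positive constants $c,C$ depend only on these three numbers.

We consider two classes of precision matrices.

- $\mathcal G$ contains the symmetric $p\times p$ matrices with eigenvalues in $[1/\Lambda,\Lambda]$ and at most $d$ non-zero off-diagonal entries per row.
- $\mathcal B\subset\mathcal G$ contains those which are block diagonal after some unknown permutation, with blocks of size at most $d+1$.

The sources are independent. Source $k$ holds a sample $\mathbf X_k$ of $n_k$ independent observations from $\mathcal N_p(0,\Theta_k^{-1})$, and $n=\sum_k n_k$. The only link between sources is
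$$(\Theta_1)_{12}=\dots=(\Theta_K)_{12}=\theta. \tag{1}$$
For $\mathcal C\in\{\mathcal G,\mathcal B\}$, define
$$\mathcal R(\mathcal C)=\inf_{\hat\theta}\sup\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}.$$
The infimum is over all functions of the full data, and the supremum is over $\Theta_1,\dots,\Theta_K\in\mathcal C$ satisfying (1). Clearly $\mathcal R(\mathcal B)\le\mathcal R(\mathcal G)$. Put
$$\delta_k=\frac{d\log p}{n_k},\qquad K_\ell=\frac{p^{\ell-1}}{d^\ell}.$$

We use three standard facts.

**(F1)** If $S$ is the sample covariance of $m$ observations from $\mathcal N_q(0,\Sigma)$ and $\|\Sigma\|\le\Lambda$, then
$$\|S-\Sigma\|\le C\{\sqrt{(q+u)/m}+(q+u)/m\}$$
with probability at least $1-2e^{-u}$ (Wainwright [2019], Section 6.2).

**(F2)** Suppose that two priors, supported on $\theta=t$ and $\theta=0$, induce laws of the data with Kullback–Leibler divergence $\mathrm{KL}\le1/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. Hence $\mathcal R\ge t/4$.

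**(F3)** Let $\gamma$ be a standard Gaussian measure and $\|f\|_q=(\int|f|^q\,d\gamma)^{1/q}$. For $0\le\varrho\le1$, let $T_\varrho f(x)=\int f(\varrho x+\sqrt{1-\varrho^2}\,y)\,d\gamma(y)$.

- If $1<q<q'$ and $\varrho^2\le(q-1)/(q'-1)$, then $\|T_\varrho f\|_{q'}\le\|f\|_q$ (Nelson [1973]).
- If $f\ge0$, $q'<q<1$ and $\varrho^2\le(1-q)/(1-q')$, then $\|T_\varrho f\|_{q'}\ge\|f\|_q$ (Borell [1982]).

## 3 Distributed estimation with higher-order de-biasing

The following assumption is in force throughout.

**(A1)** $L\le d\le p^{1/2-\epsilon}$, and $p$ exceeds a constant depending on $\Lambda,L,\epsilon$.

An upper bound of this form on $d$ is already used for the one-sample lower bound of Ren et al. [2015]. No irrepresentability condition is imposed. We first construct a pilot estimator.

**Lemma 1** *Let $S$ be the sample covariance of $m$ observations with precision matrix $\Theta=\Sigma^{-1}\in\mathcal C$. There are an estimator $\hat\Omega\in\mathcal C$ and a random variable $\zeta\in[0,1]$ with*
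$$\mathbb E\zeta^q\le C(d\log p/m)^{q/2},\qquad 1\le q\le 2L+2,$$
*such that $\Delta=\hat\Omega-\Theta$ satisfies $\max_a\|\Delta e_a\|\le C\zeta$. Moreover, $\|\Delta\|\le C\zeta$ if $\mathcal C=\mathcal B$, and $\|\Delta\|\le C\sqrt d\,\zeta$ if $\mathcal C=\mathcal G$.*

*Proof* Let $\zeta_0=\max_{|U|\le3(d+1)}\|(S-\Sigma)_{UU}\|$ and $\zeta=\min(1,\zeta_0)$. By (F1) and a union bound,
$$\mathbb P\{\zeta>C\sqrt{(d\log p+u)/m}\}\le2e^{-u},$$
which gives the moment bounds. Since $\|\Delta\|\le\Lambda$ for any estimator in $\mathcal C$, it suffices to prove the other bounds with $\zeta_0$. Both classes are compact, so the minimizers below exist and can be chosen measurably.

For $\mathcal G$, minimize
$$\max_a\max_{|U|\le2(d+1)}\|(S\Omega e_a-e_a)_U\|$$
over $\Omega\in\mathcal G$. The value at $\Theta$ is at most $\Lambda\zeta_0$. Taking $U$ to be the support of $\Delta e_a$ gives $\|S_{UU}(\Delta e_a)_U\|\le2\Lambda\zeta_0$, and so
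$$\Lambda^{-1}\|\Delta e_a\|\le\|\Sigma_{UU}(\Delta e_a)_U\|\le3\Lambda\zeta_0.$$
The spectral norm of the symmetric matrix $\Delta$ is at most its largest absolute column sum. This is at most $\sqrt{2d+1}\max_a\|\Delta e_a\|$.

For $\mathcal B$, minimize $\max_{|U|\le d+1}\|(S-\Omega^{-1})_{UU}\|$ over $\Omega\in\mathcal B$. Then $E=\hat\Omega^{-1}-\Sigma$ satisfies $\|E_{UU}\|\le2\zeta_0$ whenever $|U|\le d+1$. For a partition $\pi$, let $E_\pi$ retain the entries of $E$ within the blocks of $\pi$. If $\pi$ and $\hat\pi$ are the true and estimated partitions, with common refinement $\pi\wedge\hat\pi$, then
$$E=E_\pi+E_{\hat\pi}-E_{\pi\wedge\hat\pi}.$$
Thus $\|E\|\le6\zeta_0$, and the claim follows from $\Delta=-\hat\Omega E\Theta$. □

Let $1\le\ell\le L$ and $n_k\ge\ell+1$. Source $k$ forms $\ell+1$ disjoint folds of size $\lfloor n_k/(\ell+1)\rfloor$. It computes $\hat\Omega$ on one fold and sample covariances $S_1,\dots,S_\ell$ on the others. Its estimator of order $\ell$ is
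$$\hat\theta_k^{(\ell)}=\sum_{j=0}^{\ell}e_1^\top\hat\Omega\,(I-S_1\hat\Omega)\cdots(I-S_j\hat\Omega)\,e_2, \tag{2}$$
where the empty product is $I$. For $\ell=1$ this is the usual de-biased form $(2\hat\Omega-\hat\Omega S_1\hat\Omega)_{12}$.

**Lemma 2** *We have $\hat\theta_k^{(\ell)}-\theta=B_k+V_k$, where $B_k$ is a function of the pilot and $V_k$ has conditional mean zero given the pilot. On $\mathcal B$,*
$$(\mathbb EB_k^2)^{1/2}\le C\delta_k^{(\ell+1)/2},\qquad \mathbb EV_k^2\le\frac{C}{n_k\min(1,n_k/p)^{\ell-1}}.$$
*On $\mathcal G$ the same bounds hold, with the first multiplied by $d^{(\ell-1)/2}$.*

*Proof* Drop the index $k$, let $m$ be the fold size, and put $G=I-\Sigma\hat\Omega=-\Sigma\Delta$. Since $\hat\Omega=\Theta(I-G)$,
$$\sum_{j=0}^\ell\hat\Omega G^j=\Theta-\Theta G^{\ell+1}.$$
The folds are independent, so the conditional bias is $B=(-1)^\ell e_1^\top\Delta(\Sigma\Delta)^\ell e_2$. Hence
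$$|B|\le\Lambda^\ell\|\Delta e_1\|\,\|\Delta\|^{\ell-1}\|\Delta e_2\|,$$
and Lemma 1 gives the first bound.

Put $W_i=S_i-\Sigma$. For fixed vectors $u,v$, the Gaussian fourth-moment formula gives
$$\mathbb E(u^\top W_iv)^2\le\frac{2\Lambda^2}{m}\|u\|^2\|v\|^2,\qquad \mathbb E\|W_iv\|^2\le\frac{2\Lambda^2p}{m}\|v\|^2. \tag{3}$$
Substitute $I-S_i\hat\Omega=G-W_i\hat\Omega$ in (2). Then $V$ is a sum of fewer than $2^{\ell+1}$ terms
$$e_1^\top G_0W_{i_1}G_1\cdots W_{i_j}G_je_2,\qquad 1\le j\le\ell,\quad i_1<\dots<i_j,$$
where the $G_i$ depend only on the pilot and have norm at most $C$. Apply the first inequality of (3) to $W_{i_1}$, and the second successively to the other factors. The second moment of such a term is at most $Cm^{-1}(p/m)^{j-1}$, which proves the second bound. □

## 4 Combined estimator across the sources

Suppose that every $\delta_k<1$. For a target accuracy $t>0$, define the order, the weight and the effective total sample size by
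$$\ell_k(t)=\min\{\ell\ge1:\delta_k^{(\ell+1)/2}\le t\},\qquad w_k(t)=n_k\min(1,n_k/p)^{\ell_k(t)-1},\qquad N(t)=\sum_kw_k(t).$$
The function $N$ is non-decreasing and right-continuous, with $N\le n$ and $N(1)=n$. Therefore
$$r=\min\{t>0:t^2N(t)\ge1\} \tag{4}$$
exists and lies in $[n^{-1/2},1]$. The combined estimator is
$$\hat\theta=\frac1{N(r)}\sum_{k=1}^Kw_k(r)\,\hat\theta_k^{(\ell_k(r))}. \tag{5}$$
It needs one number from each source. For Theorem 1 we assume that the orders are bounded.

**(A2)** Every source has $\delta_k<1$ and $\ell_k(r/2)\le L$.

Since $r\ge n^{-1/2}$, a sufficient condition is $\min_kn_k\ge(4n)^{1/(L+1)}d\log p$.

The lower bound compares two mixtures. Their second moments are tractable under a standard Gaussian reference measure, and the next lemma turns these moments into a divergence between the mixtures themselves.

**Lemma 3** *Let $f,g\in L^2(\gamma)$ be probability densities with respect to $\gamma$, and let $T=T_{1/\sqrt6}$. Then*
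$$\mathrm{KL}(Tf\cdot\gamma\,\|\,Tg\cdot\gamma)\le\|f-g\|_2^2\,\|g\|_2^2.$$

*Proof* Bounding KL by the chi-square divergence and applying Cauchy–Schwarz gives
$$\mathrm{KL}\le\int\frac{(Tf-Tg)^2}{Tg}\,d\gamma\le\frac{\|T(f-g)\|_4^2}{\|Tg\|_{-2}}.$$
By (F3), $\|T(f-g)\|_4\le\|f-g\|_2$ and $\|Tg\|_{-2}\ge\|g\|_{1/2}$. Hölder's inequality gives $1=\int g\,d\gamma\le(\int g^{1/2}d\gamma)^{2/3}(\int g^2d\gamma)^{1/3}$. Thus $1/\|g\|_{1/2}\le\|g\|_2^2$. □

The following lemma bounds the information that one source carries about the common edge.

**Lemma 4** *There are constants $t_0,c_0\in(0,1)$ and $C_0$, with $C_0c_0=\epsilon/2$, for which the following holds. Let $1\le\ell\le L$, $m\ge1$ and $0<t\le t_0$. There are two priors on $\mathcal B$, supported on $\Theta_{12}=0$ and $\Theta_{12}=t$ respectively, under which $\|\Theta-I\|\le Ct^{1/\ell}$. The laws $P_0,P_1$ that they induce on $m$ observations satisfy:*

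*(i) If $\ell=1$, then $\mathrm{KL}(P_1\|P_0)=mt^2\{1/2+\mathcal O(t^2)\}$.*

*(ii) If $\ell\ge2$ and $x:=mt^{2/\ell}/d\le c_0\log p$, then*
$$\mathrm{KL}(P_1\|P_0)\le Ct^2\,m(m/p)^{\ell-1}e^{C_0x}. \tag{6}$$

*Proof* For (i), take point masses at $I$ and $I+t(e_1e_2^\top+e_2e_1^\top)$. The divergence is $\frac m2\{2t^2/(1-t^2)+\log(1-t^2)\}$. From now on let $\ell\ge2$.

*Step 1: the priors.* Put
$$s=\Big\lfloor\frac{d-1}{\ell-1}\Big\rfloor,\qquad b=\Big\lfloor\frac{p-2}{s(\ell-1)}\Big\rfloor.$$
By (A1), we have $s\ge d/(4L)$, $sb\ge p/(4L)$ and $b/s\ge p^\epsilon$.

Choose $\ell-1$ disjoint layers in $\{3,\dots,p\}$, each made of $s$ cells of $b$ coordinates. For layer $j$, form a random unit vector $v_j$ by picking one coordinate uniformly in each cell and giving it the value $\pm s^{-1/2}$ with a fair sign. All choices are independent. Set $v_0=e_1$ and $v_\ell=e_2$. The matrix $Q=[v_0,\dots,v_\ell]$ has orthonormal columns.

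For $a\in\mathbb R^\ell$, let $M(a)$ be the symmetric matrix indexed by $0,\dots,\ell$ whose only non-zero entries are $M_{j-1,j}=M_{j,j-1}=a_j$. Note that $\|M(a)\|\le2\max_j|a_j|$. Let $\omega$ be uniform on $\{-1,1\}^\ell$ and independent of $Q$. Define
$$\chi(\omega)=\prod_{j}\omega_j,\qquad A=\rho\,QM(\omega)Q^\top,$$
with a small $\rho>0$ chosen below.

Let $D_j$ be the leading principal minor of order $j$ of $I-\rho M(\omega)$. It does not depend on $\omega$, it lies in $(0,1]$, and it tends to one as $\rho\to0$. Cramer's rule gives
$$\{(I-A)^{-1}\}_{12}=\frac{\chi(\omega)\rho^\ell}{D_{\ell+1}},\qquad \{(I-A)^{-1}\}_{22}=\frac{D_\ell}{D_{\ell+1}}.$$
With the deterministic matrix $H=I+(\rho^\ell/D_\ell)e_2e_1^\top$, set
$$\Theta=H^\top(I-A)^{-1}H,\qquad\text{so that}\qquad\Theta_{12}=\frac{\{1+\chi(\omega)\}\rho^\ell}{D_{\ell+1}}.$$
By continuity there is $\rho\le t^{1/\ell}$ with $2\rho^\ell/D_{\ell+1}=t$. The two priors are the laws of $\Theta$ given $\chi=-1$ and given $\chi=1$.

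The matrix $\Theta-I$ is supported on $2+(\ell-1)s\le d+1$ coordinates and has norm at most $C\rho$. For small $t_0$ we thus have $\Theta\in\mathcal B$ and $\bar\rho:=6\rho\le1/4$.

*Step 2: reduction to second moments.* Multiplying each observation by $H$ preserves the divergence and turns the covariance into $I-A$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{mp}$. Let $f_\pm$ be the $\gamma$-densities of the mixtures of $\mathcal N_p(0,I-6A)^{\otimes m}$ given $\chi=\pm1$.

If $X$ has density $f$ and $X'\sim\gamma$ is independent of $X$, then $Tf$ is the density of $X/\sqrt6+\sqrt{5/6}\,X'$. This operation changes the covariance $I-6A$ into $I-A$. Lemma 3 therefore yields
$$\mathrm{KL}(P_1\|P_0)\le\|f_+-f_-\|_2^2\,\|f_-\|_2^2. \tag{7}$$

For symmetric $A_1,A_2$ of norm less than one, the $\gamma$-densities of $\mathcal N_p(0,I-A_1)^{\otimes m}$ and $\mathcal N_p(0,I-A_2)^{\otimes m}$ have inner product $\det(I-A_1A_2)^{-m/2}$. This Gaussian integral is standard in covariance lower bounds; see Cai and Zhou [2012].

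Let $(Q',\omega')$ be an independent copy of $(Q,\omega)$. The layers are disjoint, so $Q^\top Q'=Z=\mathrm{diag}(z_0,\dots,z_\ell)$. Here $z_0=z_\ell=1$, and $z_1,\dots,z_{\ell-1}$ are i.i.d. in $[-1,1]$. The inner product of the two mixture components is then $\Phi(\bar\rho\omega,\bar\rho\omega',z)$, where
$$\Phi(a,a',z)=\det\{I-M(a)ZM(a')Z\}^{-m/2}=\exp\Big[\frac m2\sum_{i\ge1}\frac1i\mathrm{tr}\big\{(M(a)ZM(a')Z)^i\big\}\Big].$$

*Step 3: cancellation.* The last expression is a power series in $(a,a',z)$ with non-negative coefficients. It converges absolutely when $a_j^2,a_j'^2\le1/8$ and $|z_j|\le1$. Since $-\frac12\log(1-u)\le u$ on $[0,1/2]$, in this range
$$\Phi(a,a,\mathbf 1)\le\exp\{m\|M(a)\|_F^2\}=\exp\Big(2m\sum_ja_j^2\Big). \tag{8}$$

Let $\Phi_{\rm odd}$ collect the monomials which have odd degree in every $a_j$ and every $a_j'$. Averaging against $\chi(\omega)\chi(\omega')$ removes all other monomials, so
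$$\|f_+-f_-\|_2^2=4\,\mathbb E\,\Phi_{\rm odd}(\bar\rho\mathbf 1,\bar\rho\mathbf 1,z).$$
Replacing $z$ by $|z|$ can only increase the series. Also, $|Z|^{1/2}M(a)|Z|^{1/2}$ is obtained from $M(a)$ by multiplying $a_j$ by $|z_{j-1}z_j|^{1/2}$. With $y_j=\bar\rho|z_{j-1}z_j|^{1/2}$, it follows that
$$\|f_+-f_-\|_2^2\le4\,\mathbb E\,\Phi_{\rm odd}(y,y,\mathbf 1),\qquad \|f_-\|_2^2\le\mathbb E\,\Phi(y,y,\mathbf 1).$$

Put $\bar y_j=\{y_j^2+1/(16m)\}^{1/2}$, so that $\bar y_j^2\le1/8$. Every monomial of $\Phi_{\rm odd}(y,y,\mathbf 1)$ has degree at least two in each $y_j$. By (8),
$$\Phi_{\rm odd}(y,y,\mathbf 1)\le\Phi(\bar y,\bar y,\mathbf 1)\prod_{j=1}^\ell\frac{y_j^2}{\bar y_j^2}\le C\exp\Big(2m\sum_jy_j^2\Big)\prod_{j=1}^\ell my_j^2.$$
Each link of the path has a hidden endpoint, and each hidden layer meets two links. Hence
$$\prod_{j=1}^\ell y_j^2=\bar\rho^{2\ell}\prod_{j=1}^{\ell-1}z_j^2,\qquad \sum_{j=1}^\ell y_j^2\le2\bar\rho^2\sum_{j=1}^{\ell-1}|z_j|.$$
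Writing $Y=sz_1$ and $\xi=4m\bar\rho^2/s$, we obtain
$$\|f_+-f_-\|_2^2\le C(m\bar\rho^2)^\ell\big(s^{-2}\,\mathbb EY^2e^{\xi|Y|}\big)^{\ell-1},\qquad \|f_-\|_2^2\le\big(\mathbb Ee^{\xi|Y|}\big)^{\ell-1}. \tag{9}$$

*Step 4: the overlap.* The variable $Y$ is a sum of $s$ independent terms. Each equals $1$ or $-1$ with probability $1/(2b)$ apiece, and is zero otherwise. Its moment generating function is $\phi(\xi)=\{1+(\cosh\xi-1)/b\}^s$.

We have $\xi\le576Lx$. Take $C_0=576L^2$ and $c_0=\epsilon/(2C_0)$. Then $e^\xi\le p^\epsilon\le b/s$, so $\phi(\xi)\le e$ and
$$\phi''(\xi)\le\phi(\xi)\Big\{\frac{s\cosh\xi}{b}+\Big(\frac{s\sinh\xi}{b}\Big)^2\Big\}\le\frac{2e\,se^\xi}{b}.$$
By the symmetry of $Y$,
$$\mathbb Ee^{\xi|Y|}\le2e,\qquad s^{-2}\,\mathbb EY^2e^{\xi|Y|}\le\frac{2\phi''(\xi)}{s^2}\le\frac{Ce^\xi}{p}.$$
Insert these bounds in (9) and (7). Since $\rho^{2\ell}\le t^2$ and $(\ell-1)\xi\le C_0x$, this proves (6). □

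Call source $k$ *critical of order* $\ell\ge2$ if $n_k<p$, $\ell_k(r/2)=\ell$ and $n_k(r/2)^{2/\ell}>d$. The size of such a source lies within a factor $\log p$ of $d(r/2)^{-2/\ell}$.

**Theorem 1** *Under* (A1) *and* (A2),
$$\frac{c\,r}{(\log p)^{L/2}}\le\mathcal R(\mathcal B)\le Cr,\qquad \mathcal R(\mathcal B)\le\mathcal R(\mathcal G)\le Cd^{(L-1)/2}r,$$
*and estimator* (5) *attains the upper bounds. If, for each $2\le\ell\le L$, at most $p^{-\epsilon}K_\ell$ sources are critical of order $\ell$, then $\mathcal R(\mathcal B)\ge cr$.*

*Proof* On $\mathcal B$, Lemma 2 and Minkowski's inequality show that the weighted average of the $B_k$ has root mean square at most $Cr$. The $V_k$ are independent and centred, so their weighted average has variance at most $C/N(r)\le Cr^2$. On $\mathcal G$ the first bound gains a factor of at most $d^{(L-1)/2}$.

For the lower bounds put $r_0=r/2$, so that $r_0^2N(r_0)<1$. Give source $k$ the order $\ell_k=\ell_k(r_0)$ if $n_k<p$, and $\ell_k=1$ otherwise. Put $x_k=n_kr_0^{2/\ell_k}/d$ if $\ell_k\ge2$, and $x_k=0$ otherwise. The minimality of $\ell_k(r_0)$ gives $x_k<\log p$.

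Let $t=\eta r_0$ with $\eta\le\min(t_0,c_0^{L/2})$. Under each hypothesis, draw the $\Theta_k$ independently from the priors of Lemma 4. Then (1) holds exactly, with $\theta=0$ or $\theta=t$. Divergences add over sources, so
$$\mathrm{KL}\le C\eta^2\sum_kr_0^2w_k(r_0)\exp(C_0\eta^{2/L}x_k). \tag{10}$$
For $\eta=c(\log p)^{-L/2}$ the exponentials are bounded, and $\mathrm{KL}\le1/2$. Fact (F2) gives the general lower bound.

For the last claim, note that the non-critical sources have $x_k\le1$ and contribute at most $C\eta^2$ to (10). A critical source of order $\ell$ has
$$r_0^2w_k(r_0)=x_k^\ell/K_\ell, \tag{11}$$
so it contributes at most $C\eta^2(\log p)^Lp^{\epsilon/2}/K_\ell$. The total is again at most $C\eta^2$, and a small constant $\eta$ suffices. □

**Corollary 1** *Assume* (A1) *and* (A2), *and let all $n_k=m$. Then*
$$r=\min_{\ell\ge1}\max\Big\{\Big(\frac{d\log p}{m}\Big)^{(\ell+1)/2},\ \Big(\frac{\max(1,p/m)^{\ell-1}}{Km}\Big)^{1/2}\Big\}.$$
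*If $K$ lies outside the intervals $(p^{-\epsilon}K_\ell,K_\ell)$, $2\le\ell\le L$, then $\mathcal R(\mathcal B)\asymp r$. For bounded $d$, the same holds for $\mathcal R(\mathcal G)$.*

*Proof* The second term in the maximum is non-decreasing in $\ell$. Hence $t^2N(t)\ge1$ exactly when both terms are at most $t$ for some $\ell$, which gives the formula.

If $K\le p^{-\epsilon}K_\ell$, the condition of Theorem 1 holds at order $\ell$. If $K\ge K_\ell$, the sources cannot be critical of order $\ell$, because (11) would then give $r_0^2N(r_0)>1$. □

**Remark 1** Let $\nu=d\log p$ and $4\nu\le m\le p$. Then (A2) holds for all $K\le p^{L-1}/\nu^L$. For each $\ell<L$, the rate stays at $(\nu/m)^{(\ell+1)/2}$ throughout the range
$$mp^{\ell-1}/\nu^{\ell+1}\le K\le p^\ell/\nu^{\ell+1}.$$
Across each such plateau, the amount of data grows by a factor $p/m$ while $r$ does not change.

**Remark 2** One of the two priors has $\theta=0$. The lower bounds therefore also apply to the separation needed to test that the edge is absent from every source. Conversely, on $\mathcal B$ or for bounded $d$, Chebyshev's inequality shows that $\hat\theta\pm Cr/\sqrt\alpha$ has coverage at least $1-\alpha$.

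## 5 Exact conditions on the number and sizes of the machines

The results of this section hold for both classes and allow $d$ to grow. They do not use (A2), so a source may hold a single observation.

**Theorem 2** *Assume* (A1) *and $K\le p^{1-\epsilon}/d^2$. Order the sizes as $n_1\ge\dots\ge n_K$. Then*
$$\mathcal R(\mathcal G)\asymp\mathcal R(\mathcal B)\asymp r_1:=1\wedge\min_{1\le j\le K}\max\Big\{\frac1{\sqrt{n_1+\dots+n_j}},\ \frac{d\log p}{n_j}\Big\}.$$

*Proof* If $r_1=1$, the estimator zero gives the upper bound. Otherwise take a minimizing $j$, and average $\hat\theta_1^{(1)},\dots,\hat\theta_j^{(1)}$ with weights proportional to the sizes. Lemma 2 bounds the risk by $Cr_1$.

For the lower bound, put $t=\eta r_1/2$ with a small constant $\eta$. By the definition of $r_1$, the sources with $\delta_k\le r_1/2$ hold at most $r_1^{-2}$ observations together. Lemma 4(i) bounds their total divergence by $C\eta^2$.

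Every other source has $n_kt/d\le\eta\log p$. By Lemma 4(ii) with $\ell=2$, these sources contribute at most $CK\eta^2(d\log p)^2p^{\epsilon/2-1}\le C\eta^2$. Now apply (F2). □

In this range it is thus rate-optimal to discard all sources below a size threshold, even when they hold most of the data.

We turn to inference. Let
$$\sigma_k^2=(\Theta_k)_{11}(\Theta_k)_{22}+\theta^2,\qquad \mathcal I=\sum_kn_k/\sigma_k^2.$$
Call an estimator *efficient* if the Kolmogorov distance between the law of $\sqrt{\mathcal I}(\hat\theta-\theta)$ and $\mathcal N(0,1)$ tends to zero uniformly over the model. This is the limit law at which inverse-variance weighting aims. Define the share of the data held by small sources as
$$F_n(\tau)=\frac1n\sum_kn_k\,\mathbf 1\{n_k\le\tau\sqrt n\,d\log p\}.$$

**Theorem 3** *Let $n,p\to\infty$ under* (A1), *and let $\mathcal C\in\{\mathcal G,\mathcal B\}$.*

*(i) If $K\le p^{-\epsilon}K_L$, then $\mathcal R(\mathcal C)\to0$ if and only if $\max_kn_k/(d\log p)\to\infty$.*

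*For the next two claims, let $K$ be arbitrary and suppose that $\max_kn_k\le p^{1-\epsilon}$.*

*(ii) $\mathcal R(\mathcal C)=\mathcal O(n^{-1/2})$ if and only if $\limsup F_n(\tau)<1$ for some $\tau>0$.*

*(iii) An efficient estimator exists if and only if $F_n(\tau)\to0$ for every $\tau>0$.*

*Proof* *Part (i).* Sufficiency follows from Lemma 2 with $\ell=1$, applied to the largest source. Conversely, suppose that $\max_kn_k\le\tau d\log p$ along a subsequence. Fix $t\le t_0$ with $\tau t^{2/L}\le c_0$, and use Lemma 4 with $\ell=L$ at every source. Then
$$\mathrm{KL}\le CKt^2(\tau d\log p)^Lp^{1-L+\epsilon/2}\le C(\tau\log p)^Lp^{-\epsilon/2}\to0.$$
By (F2), the risk is eventually at least $t/4$ on this subsequence.

*Necessity in (ii) and (iii).* Fix $\tau,h>0$ with $\tau h\le c_0$, and put $t=h/\sqrt n$. Use $\ell=2$ at the sources counted by $F_n(\tau)$, and $\ell=1$ elsewhere. The first group has $x\le\tau h\log p$ and $n_k/p\le p^{-\epsilon}$, so it contributes at most $Ch^2p^{-\epsilon/2}$. Therefore
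$$\mathrm{KL}\le\{1-F_n(\tau)\}h^2/2+o(1). \tag{12}$$

If the condition in (ii) fails, take any $h$ and $\tau=c_0/h$. Then (12) tends to zero along a subsequence. Hence $\limsup\sqrt n\,\mathcal R(\mathcal C)\ge h/4$ for every $h$.

If the condition in (iii) fails, there are $\tau,a>0$ with $F_n(\tau)\ge a$ along a subsequence. Take $h=c_0/\tau$. All matrices in the priors are $I+o(1)$, so $\mathcal I/n\to1$ uniformly on their supports. For an efficient estimator, $\sqrt n\,\hat\theta$ would converge in law to $\mathcal N(0,1)$ and $\mathcal N(h,1)$ under the two mixtures. KL does not increase when the data are replaced by a statistic, and it is jointly lower semicontinuous under weak convergence (Posner [1975]). Thus (12) gives $h^2/2\le(1-a)h^2/2$, a contradiction.

*Sufficiency in (ii).* Average the order-one estimators of the sources with $n_k>\tau\sqrt n\,d\log p$, weighting by size. By Lemma 2, the risk is at most
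$$Cn^{-1/2}\big[\tau^{-1}+\{1-F_n(\tau)\}^{-1/2}\big].$$

*Sufficiency in (iii).* Choose $\tau_n\to\infty$ with $F_n(\tau_n)\to0$, and retain only the sources with $n_k>\tau_n\sqrt n\,d\log p$. Each computes its pilot $\hat\Omega_k$ from $\lceil n_k/\sqrt{\tau_n}\rceil$ observations. It then forms (2) with $\ell=1$, using the remaining $n_k'=n_k\{1-o(1)\}$ observations. Combine the results with the weights of Nezakati and Pircalabelu [2023],
$$\hat w_k\propto n_k/\hat\sigma_k^2,\qquad \hat\sigma_k^2=(\hat\Omega_k)_{11}(\hat\Omega_k)_{22}+(\hat\Omega_k)_{12}^2,\qquad \sum_k\hat w_k=1.$$
The pilots belong to $\mathcal C$, so $\hat w_k\le Cn_k/n$. Lemma 1 gives $\mathbb E\zeta_k^2\le C(n\tau_n)^{-1/2}$. Since $|B_k|\le C\zeta_k^2$, the combined conditional bias is $o_p(n^{-1/2})$.

Given the pilots, the remaining error is a sum of at most $n$ independent centred variables, each with third absolute moment at most $Cn^{-3}$. Its variance is $\sum_k\hat w_k^2\tilde\sigma_k^2/n_k'$, where $\tilde\sigma_k^2$ is defined like $\hat\sigma_k^2$ with $\hat\Omega_k\Theta_k^{-1}\hat\Omega_k$ in place of $\hat\Omega_k$.

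Both $\hat\sigma_k^2$ and $\tilde\sigma_k^2$ are within $C\zeta_k$ of $\sigma_k^2$, and $\mathbb E\sum_k(n_k/n)\zeta_k\to0$. The discarded sources contribute $o(n)$ to $\mathcal I\asymp n$. Hence the variance is $\{1+o_p(1)\}/\mathcal I$. All these bounds are uniform over the model, and the Berry–Esseen inequality completes the proof. □

**Remark 3** Under (A1), $p^{-\epsilon}K_L\ge p^{L/2-1}$. Part (i) thus covers $K\le p^\kappa$ for any fixed $\kappa$, once $d\ge2\kappa+2$. In that range, the pooled data permit consistent estimation only if one source permits it alone. For balanced sources, the conditions in (ii) and (iii) become $K=\mathcal O(\sqrt n/(d\log p))$ and $K=o(\sqrt n/(d\log p))$.

The lower bounds also transfer to averaging when there is no heterogeneity.

**Corollary 2** *Let all sources have the same size and the same precision matrix $\Theta\in\mathcal C$. For arbitrary functions $g_1,\dots,g_K$, the worst-case root mean squared error $R$ of $K^{-1}\sum_kg_k(\mathbf X_k)$ is at least $\mathcal R(\mathcal C)/\sqrt2$.*

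*Proof* Assume $R<\infty$, and let $g=K^{-1}\sum_kg_k$. For every $\Theta\in\mathcal C$, the statistic $g(\mathbf X_1)$ has absolute bias at most $R$. By convexity, its variance is at most $K^{-1}\sum_k\mathrm{Var}_\Theta\,g_k(\mathbf X_1)\le KR^2$. Under (1), the estimator $K^{-1}\sum_kg(\mathbf X_k)$ therefore has absolute bias at most $R$ and variance at most $R^2$. □

For balanced sources, (5) is itself such an average. The rate in Corollary 1 is therefore also the optimal rate for averaging in the homogeneous model. In particular, if $m\le p^{1-\epsilon}$, no choice of local estimator gives a root-$n$ average once $Kd\log p/\sqrt n\to\infty$.

## 6 Conclusion

When sources share only an edge weight, the value of a source depends on the accuracy sought from the whole study. It counts at its full size while its ordinary de-biased estimator has a small enough bias. Each further order of correction reduces its weight by a factor $\min(1,n_k/p)$. This rule gives the minimax rate (4). The lower bound behind it shows that the square-root restriction on the number of high-dimensional machines persists even when all the data are brought together.

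Some gaps remain. The exact logarithmic factor is undetermined when many sources are critical. For $\mathcal G$ with growing $d$, the bounds beyond the range of Theorem 2 can differ by a power of $d$. Our priors need $d\ge\ell$, so orders larger than the degree are not covered. Finally, the estimators use $d$ and $\Lambda$, and their pilots are defined by combinatorial minimization; we have not studied adaptation or numerical performance.
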